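# A best possible approximation ratio for the stochastic service provision problem with multiple nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A service provider must install software on computing nodes before the demand for it is known. Every installed copy occupies part of the capacity of its node, and only the remainder can be used to meet demand. This paper determines how well the expected profit in this two-stage problem can be approximated when the demand scenarios are listed explicitly.

For every fixed $\eta>0$ we give a randomized polynomial time algorithm whose expected profit is at least $1-1/e-\eta$ times the optimum. The number of nodes, their capacities, the installation requirements and the correlations between demands are arbitrary, and no capacity is exceeded. No ratio above $1-1/e$ is possible unless NP $\subseteq$ BPP, even for one node. The same ratio is attained on-line against the best fixed installation, up to a sublinear additive term, provided that the demand sequence is fixed in advance, the profit per period is bounded and reinstallation is free.

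**Keywords:** service provision, stochastic integer programming, approximation algorithms, worst-case analysis, LP relaxation, randomized rounding, on-line optimization.

## 1 Introduction

This paper studies service provision on a distributed network under uncertain demand. Services are built from pieces of software called subservices, and any subservice may be installed on any number of computing nodes. A copy takes up capacity even when it is idle. Replication therefore has two opposite effects. It lets more nodes help when demand for a subservice peaks, and it leaves each of them with less capacity to do so.

Dye, Stougie and Tomasgard [8] studied this problem for known demand. They pointed out that the main interest of the industry lies in unexpected peaks, and proposed two ways to model them. One is a two-stage stochastic program, in which installation precedes demand and the allocation of requests follows it. The other is an on-line problem, for which they asked for a reasonable adversary.

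The same authors later treated the two-stage problem with a single node [9]. They proved it strongly NP-hard, and gave a ratio that deteriorates with the number of scenarios and a constant ratio for a restricted class of instances. For one node, $1-1/e-\eta$ can now be obtained by guessing the capacity left for demand and applying Sviridenko's algorithm for submodular maximization under a knapsack constraint [18]. With several nodes, general submodular methods [3] lose once in choosing the contents of a node and again in coordinating the nodes. We show that the second loss can be avoided, so that any number of nodes admits the same ratio as one.

The model is given in Section 2, where we also show that no ratio above $1-1/e$ can be expected. In Section 3 we prove that some nearly optimal solution has a simple structure. Section 4 builds a strengthened LP relaxation on that structure. In Section 5 we round it and obtain the main result, a randomized $(1-1/e-\eta)$-approximation for explicitly listed scenarios. The rounding is good in every scenario separately. In Section 6 this gives an on-line algorithm against an adversary who fixes a bounded sequence of scenarios in advance. Section 7 lists some open questions.

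Several neighbouring models have been studied. For service placement in edge computing, Pasteris et al. [15] obtain a constant ratio when only storage is limited, and Poularakis et al. [16] include processing limits but allow capacities to be exceeded. Work on process flexibility, such as [5], constructs sparse designs that are almost as good as installing everything everywhere, under assumptions on the distribution. Alemán Espinosa et al. [1] reserve machines for random jobs so as to minimize the expected makespan. Like them, we first choose classes of similar nodes and then choose nodes at random within a class. We know of no earlier tight ratio for the stochastic problem with several nodes.

## 2 The model

In this section we formulate the problem, establish the limit on its approximability, and explain why the obvious rounding does not reach that limit.

### 2.1 Mathematical formulation

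There are $m$ nodes with positive integer capacities $s_i$, and $n$ subservices with non-negative integer installation requirements $r_j$. We write $r(S)=\sum_{j\in S}r_j$. A *scenario* $\omega$ specifies a demand $d_j^\omega$ and a unit profit $q_j^\omega$ for each subservice. These are non-negative rationals. The input lists the scenarios and their probabilities $p^\omega$, with all numbers in binary.

A *placement* $\mathcal S=(S_1,\dots,S_m)$ installs on node $i$ a set $S_i$ with $r(S_i)\le s_i$. Its profit in scenario $\omega$ is

$$
\begin{aligned}
Q^\omega(\mathcal S)=\max\ & \sum_{i}\sum_{j\in S_i}q_j^\omega x_{ij}\\
\text{s.t. }& \sum_{j\in S_i}x_{ij}\le s_i-r(S_i), && i=1,\dots,m,\\
& \sum_{i:\,j\in S_i}x_{ij}\le d_j^\omega, && j=1,\dots,n,\\
& x\ge 0 .
\end{aligned}
$$

We wish to maximize $Z(\mathcal S)=\sum_\omega p^\omega Q^\omega(\mathcal S)$, and denote the optimum by $Z^{OPT}$. With one scenario this is the multiple node problem of [8]. We refer to the $x_{ij}$ as flows.

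### 2.2 Relationship to other problems and complexity

The deterministic problem resembles the multiple knapsack problem. Scenarios add the difficulty of set cover. Dinur and Steurer [7] proved that, for every $\zeta>0$, it is NP-hard to approximate set cover on $N$ elements within a factor $(1-\zeta)\ln N$. We apply this by repeated partial covering, in the manner of Guha and Khuller [13].

**Proposition 1** *Let $\beta>1-1/e$. A polynomial time algorithm with ratio $\beta$ implies P = NP, and a randomized one with expected ratio $\beta$ implies NP $\subseteq$ BPP. This holds even if $m=1$ and all $r_j$ and $q_j^\omega$ equal 1.*

**Proof:** Fix $\kappa$ with $1<\kappa<\beta/(1-1/e)$. Take a set cover instance with $N$ elements and optimum $\ell$. We may assume that $\ell$ is known, by trying all values. We may also assume that it exceeds any given constant, by enumerating small covers.

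Create one node of capacity $s=\lfloor e\ell\rfloor$, one subservice per set, and one equally likely scenario per uncovered element. In the scenario of an element, the sets containing it have demand $s$ and the others have demand 0. Then $Z(S)=(s-|S|)f(S)$, where $f(S)$ is the fraction of the uncovered elements that $S$ covers. In particular $Z^{OPT}\ge(e-1)\ell-1$.

Let the algorithm return $S$ with $|S|=t\ell$, so that $0<t<e$. For large $\ell$,

$$
(e-t)f(S)\ \ge\ \kappa(e-1)(1-1/e)\ \ge\ \kappa(e-t)(1-e^{-t}).
$$

The second inequality holds because $(e-t)(1-e^{-t})$ is concave on $[0,e]$ and stationary at $t=1$. By Bernoulli's inequality, $1-f(S)\le 1-\kappa(1-e^{-t})\le e^{-\kappa t}$.

Repeat until all elements are covered. The rounds before the last use at most $(\ell/\kappa)\ln N$ sets, and the last uses at most $e\ell$. This approximates set cover within $\kappa^{-1}\ln N+e$. A randomized algorithm is first repeated, so that it attains some ratio above $1-1/e$ with high probability. □

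### 2.3 The LP relaxation

The natural relaxation installs subservices fractionally. Suppose that every node keeps one unit of capacity for demand, that a scenario has unit demand for $m$ subservices, and that each of these is installed on each node to the extent $1/m$. The relaxation meets all demand. Independent rounding gives a random bipartite graph of mean degree one, whose maximum matching covers only a fraction of about $0.544$ when $m$ is large (see [14]).

There are two losses here. A subservice may get too few copies, and the copies it does get may lie on busy nodes. We will divide the nodes into two kinds, so that each kind suffers only one of the losses. Where a node is almost filled by a few subservices, we draw its whole contents at once. Where nodes have room to spare, we draw all copy numbers of a subservice at once. A subservice may use nodes of both kinds, and Section 5 shows that even then the two losses do not add up.

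From now on $k\ge10$ is a fixed integer and $\epsilon=1/k$. A *constant* is a number bounded by a computable function of $k$, and $O(\cdot)$ hides such constants.

## 3 The structure of nearly optimal solutions

A *plan* consists of a placement, processing capacities $c_i\le s_i-r(S_i)$, and feasible flows for every scenario such that node $i$ never carries more than $c_i$. The *weight* of the copy of $j$ on node $i$ is $\sum_\omega p^\omega q_j^\omega x_{ij}^\omega$. The weight of a node or a plan is the total weight of its copies. Deleting a copy together with its flows loses exactly its weight. To *empty* a node is to delete all its copies and set $c_i=0$.

The *head* of node $i$ consists of the $k$ members of $S_i$ with the largest requirements, or all of $S_i$ if there are fewer. Let $\rho_i$ be $s_i$ minus the total requirement of the head.

**Lemma 1** *Suppose $c_i=s_i-r(S_i)$. At the loss of at most a fraction $2\epsilon$ of its weight, node $i$ can be made to leave capacity $\epsilon\sigma$ unused. Here $\sigma\ge\rho_i$ is $s_i$ minus the requirement of the surviving part of the head.*

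**Proof:** List the requirements on the node as $\ell_1\ge \ell_2\ge\cdots$, padded with zeros. Divide the positions into $k$ residue classes modulo $k$. Delete the class of least weight, say the one starting at position $a\le k$. This frees

$$
\sum_{t\ge0}\ell_{a+tk}\ \ge\ \epsilon\sum_{l\ge a}\ell_l\ \ge\ \epsilon\Big(\ell_a+\sum_{l>k}\ell_l\Big).
$$

Next multiply $c_i$ and the flows of the node by $1-\epsilon$. In total at least $\epsilon(\ell_a+\rho_i)=\epsilon\sigma$ has been freed. □

We will classify nodes as *tight*, *loose* or *special*. A special node comes with sets $H_i\subseteq H_i^+$, where $H_i\subseteq S_i$, $|H_i^+|\le k$, and $\sigma_i=s_i-r(H_i^+)>0$. The members of $H_i$ are *pinned* at $i$. For a loose node we put $H_i=\emptyset$ and $\sigma_i=s_i$. Given $\delta>0$, the *reserve* of subservice $j$ is

$$
\theta_j=\delta\min\big(\{r_j\}\cup\{\epsilon\sigma_i : j\in H_i\}\big). \tag{1}
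$$

**Definition 1** A plan with such a classification is *$\delta$-normal* if the following hold.

- **N1** Every loose or special node has $r(S_i\setminus H_i)+c_i\le(1-9\delta)\sigma_i$.
- **N2** Every tight node has $|S_i|\le k$, and $c_i\le\epsilon^2\theta_j$ for all $j\in S_i$.
- **N3** The capacities of any two loose nodes differ by a factor of at most $m/\delta$.

The reserve separates two regimes. By N1, a loose or special node can set aside $\theta_j$ for each of its subservices $j$, so a demand below $\theta_j$ never finds it busy. By N2, a single tight node contributes very little to a demand above $\theta_j$.

**Lemma 2** *There are a constant $P$ and a finite set $\Delta\subset(0,\epsilon^3]$ of reciprocals of integers, both computable from $k$, with the following property. Every instance has, for some $\delta\in\Delta$, a $\delta$-normal plan with at most $P$ special nodes and weight at least $(1-5\epsilon)Z^{OPT}$.*

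**Proof:** Start from an optimal plan with $c_i=s_i-r(S_i)$, and empty the nodes of weight zero. Nodes that end up empty and are not otherwise classified count as tight.

*Step 1: a gap in the sizes.* Put $\alpha_0=\epsilon$ and $\alpha_{t+1}=\alpha_t^6$. With each remaining node associate the at most $k+1$ ratios $\rho_i/s_i$ and $r_j/s_i$, for $j$ in its head. Among the first $k(k+1)$ intervals $[\alpha_{t+1},\alpha_t)$ there is one such that the nodes having a ratio in it weigh at most $\epsilon Z^{OPT}$ in total. Empty those nodes, and put $\alpha=\alpha_t$ and $\delta=\alpha^3$. Every remaining ratio is at least $\alpha$ or less than $\alpha^6$.

*Step 2: special and loose nodes.* Put $L=k^3/\delta$ and $C=2kL+1$. Rank the remaining nodes by non-increasing weight. One of the $k$ ranges of ranks $(C^t,C^{t+1}]$, $0\le t<k$, has weight at most $\epsilon Z^{OPT}$. Declare the nodes of rank at most $\ell=C^t$ special. Then

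$$
\text{any } 2kL\ell \text{ non-special nodes together weigh at most } \epsilon Z^{OPT}. \tag{2}
$$

Apply Lemma 1 to each special node, and let $H_i=H_i^+$ be the surviving part of its head. We have $\sigma_i>0$ because the node had positive weight, and N1 holds because $\epsilon\ge9\delta$.

Apply Lemma 1 also to each other remaining node with $\rho_i\ge\alpha s_i$, and declare it loose. It leaves at least $\epsilon\alpha s_i\ge10\delta s_i$ unused. This step loses at most $2\epsilon Z^{OPT}$.

*Step 3: tight nodes.* Each node still unclassified has $\rho_i<\alpha^6s_i$. Call the members of its head with $r_j\ge\alpha s_i$ its *core*. The other subservices on the node, together with $c_i$, take up less than $(k+1)\alpha^6s_i$.

Sort these nodes by non-increasing capacity and cut the list into groups of $k$, the last possibly smaller. Empty the first group. In every group but the last, empty the lightest node and call it the *receiver* of the group. The receivers weighed at most $\epsilon Z^{OPT}$ in total.

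Each receiver takes over the non-core subservices, with their flows, from the non-empty nodes of the next group, other than that group's receiver. Its processing capacity is the sum of theirs, and duplicate copies are merged. This uses at most a fraction $k(k+1)\alpha^6\le1/2$ of its capacity, and we declare it loose. The other nodes keep their cores and their $c_i$, and are declared tight. For $j$ on a tight node,

$$
c_i<\alpha^6s_i\le\alpha^5r_j\le\epsilon^2\delta r_j. \tag{3}
$$

*Step 4: pinned subservices.* Go through the pairs $(i,j)$ with $i$ special and $j\in H_i^+$, in order of non-decreasing $\sigma_i$. A tight node *offends* the pair if it holds $j$ and its processing capacity exceeds $\sigma_i/L$.

If fewer than $L$ nodes offend, empty them. Otherwise empty $L$ of them, and reinstall $j$ alone on each with processing capacity $\sigma_i/L$. The flow of $j$ on node $i$ is at most $\sigma_i$ in every scenario. Divide it equally among these $L$ nodes, and remove $j$ from $S_i$ and $H_i$, leaving $H_i^+$ unchanged.

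No tight node gains a subservice or processing capacity in this step. Hence the bound $c_i\le\epsilon^2\delta r_j$ from (3) persists. Moreover, if $j$ is still pinned at $i$ in the end, then every tight node holding $j$ has processing capacity at most $\sigma_i/L=\epsilon^3\delta\sigma_i$. This proves N2.

By the order of the pairs, a node on which $j$ was reinstalled never offends again. So every node emptied in this step carried only flow that it had in Step 2. Together with the first group of Step 3, there are at most $kL\ell+k\le2kL\ell$ such nodes. By (2) they weighed at most $\epsilon Z^{OPT}$.

*Step 5: small loose nodes.* Let $s^*$ be the largest capacity of a loose node, if there is one. Move to that node the subservices, flows and processing capacities of all loose nodes with $s_i<\delta s^*/m$, and declare the vacated nodes tight. This uses at most $\delta s^*$ of the $10\delta s^*$ that were free. Now N1 and N3 hold, and the total loss is at most $5\epsilon Z^{OPT}$. □

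## 4 A stronger LP relaxation

We now gather the loose and special nodes into logarithmically many pools of interchangeable nodes. Their rough shape can be guessed in polynomial time, as in the multiple knapsack scheme of Chekuri and Khanna [4]. The guess is called a frame, and each frame has its own linear program.

### 4.1 Pools and frames

Fix $\delta\in\Delta$ and put $\gamma=\delta^5$. The *size* $h_j$ of subservice $j$ is $r_j$ rounded up to a power of $1+\delta$, with $h_j=0$ if $r_j=0$. *Band* $g$ consists of the $m_g$ non-special nodes with $(1+\delta)^g\le s_i<(1+\delta)^{g+1}$. The *nominal capacity* $\sigma$ of a node is $(1+\delta)^g$ in band $g$, and $\sigma_i$ for a special node.

A subservice that is not pinned at a node is *large* there if $h_j>\delta^3\sigma$, and *small* otherwise. The *profile* of a loose or special node in a normal plan consists of

- the number $u_h$ of its large subservices of each size $h$;
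- the total size $B$ of its small subservices, rounded up to a multiple of $\delta\sigma$;
- its processing capacity $c$, rounded up to a positive multiple of $\delta\sigma$.

Since $(1+\delta)^2(1-9\delta)\le1-7\delta$, condition N1 gives

$$
\sum_h h\,u_h+B+c\le(1-5\delta)\sigma. \tag{4}
$$

We consider only profiles that satisfy (4). They have $\sum_hu_h\le\delta^{-3}$, and for given $\sigma$ their number is at most an integer constant $\Pi$.

A *pool* $\tau$ is a single special node, or a set of nodes of one band, together with a profile $(u_{\tau h},B_\tau,c_\tau)$. It has $N_\tau$ nodes and nominal capacity $\sigma_\tau$. There will be at most $P$ special pools, and at most one pool for each band and profile.

If $u_{\tau h}\ge1$ we say that $\tau$ *admits* size $h$. This forces $h\le\sigma_\tau<h/\delta^3$. Hence there is an integer constant $R$ such that any one size is admitted by at most $\delta^8R$ pools.

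A few subservices may occupy a substantial share of the room for large copies in a pool. Choosing these independently would make the pool overflow. We therefore set room aside for them in the form of *roles*. Different roles get disjoint sets of candidates, by the colour coding device of Alon, Yuster and Zwick [2].

**Definition 2** A *frame* consists of the following.

(a) A value $\delta\in\Delta$, and at most $P$ special nodes with their sets $H_i\subseteq H_i^+$ and their profiles. This determines the reserves (1).

(b) Either no bands, or a range of $\lceil\log_{1+\delta}(m/\delta)\rceil+1$ consecutive bands whose top band is non-empty. For each band $g$ in the range and each profile, a number of nodes that is a multiple of $M_g=\lfloor\epsilon m_g/\Pi\rfloor+1$, these numbers summing to at most $m_g$. The resulting pools take the smallest nodes of the band, in a fixed order. All nodes outside pools are called tight.

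(c) For each size admitted by some pool, $R$ roles of that size. For each role $a$ and each pool $\tau$ admitting its size, a *quota* $\nu_{a\tau}\in[0,N_\tau]$ that is a multiple of $\gamma N_\tau/R$.

(d) A labelling of each subservice as either *ordinary* or a *candidate* for one role of its size.

A frame has $O(\log(m+n))$ pools and roles. Since $m_g/M_g\le k\Pi$, each number in (b) has a constant number of possible values, and so has each quota in (c). Parts (a)–(c) can therefore be chosen in $(m+n)^{O(1)}$ ways.

### 4.2 The linear program

Fix a frame. An *agent* is an ordinary subservice or a role. Every subservice belongs to exactly one agent, namely itself or the role for which it is a candidate. The number of copies of $j$ in pool $\tau$ will be limited to

$$
\bar z_{j\tau}=
\begin{cases}
N_\tau & \text{if $j$ is pinned or small at $\tau$},\\
0 & \text{if $j$ is large at $\tau$ and $u_{\tau h_j}=0$},\\
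\gamma N_\tau & \text{otherwise, if $j$ is ordinary},\\
\nu_{a\tau} & \text{otherwise, if $j$ is a candidate for role $a$}.
\end{cases}
$$

An *option* $o$ consists of a subservice $j(o)$ and an interval $I_{o\tau}\subseteq[0,\bar z_{j(o)\tau}]$ for each pool. Each interval is either a single integer less than $k$, or the non-empty interval $[k,\bar z_{j(o)\tau}]$. The option belongs to the agent of $j(o)$. As there are logarithmically many pools, there are $(m+n)^{O(1)}$ options. Configurations indexed by jobs were used in a similar spirit for deterministic split scheduling by Correa et al. [6].

There are three families of first-stage variables, all non-negative. The variable $\lambda_o$ is the probability of option $o$, and $z_{o\tau}$ is the expected number of copies it places in pool $\tau$. The variable $\lambda_{iS}$ is the probability that tight node $i$ holds the set $S$, where $|S|\le k$ and $r(S)\le s_i$. The constraints are

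$$
\sum_{o\text{ of agent }a}\lambda_o\le1,\qquad \sum_S\lambda_{iS}\le1,\qquad z_{o\tau}\in\lambda_oI_{o\tau}, \tag{5}
$$

$$
\sum_{o:\ j(o)\text{ small at }\tau}h_{j(o)}\,z_{o\tau}\le B_\tau N_\tau, \tag{6}
$$

and, whenever $\tau$ admits $h$,

$$
\sum_{\text{roles }a\text{ of size }h}\nu_{a\tau}\ +\sum_{\substack{o:\ j(o)\text{ ordinary, of size }h,\\ \text{large at }\tau}}z_{o\tau}\ \le\ u_{\tau h}\big(N_\tau-\lfloor\epsilon N_\tau\rfloor\big)+\gamma N_\tau. \tag{7}
$$

We disregard frames whose quotas alone violate (7). Let $V$ be the polytope defined by (5)–(7).

For $v\in V$ and a scenario $\omega$, whose superscript we omit from the data, define

$$
F^\omega(v)=\max\sum_jq_j(X_j+Y_j),\qquad X_j=\sum_i\sum_{S\ni j}x_{iSj},\qquad Y_j=\sum_{o:\,j(o)=j}\ \sum_\tau y_{o\tau}.
$$

The maximum is over $x,y\ge0$ satisfying

$$
y_{o\tau}\le c_\tau z_{o\tau},\qquad \sum_\tau y_{o\tau}\le d_{j(o)}\lambda_o, \tag{8}
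$$

$$
x_{iSj}\le\min\{d_j,\epsilon^2\theta_j\}\,\lambda_{iS},\qquad \sum_{j\in S}x_{iSj}\le(s_i-r(S))\,\lambda_{iS}, \tag{9}
$$

$$
\sum_oy_{o\tau}\le c_\tau N_\tau,\qquad X_j+Y_j\le d_j. \tag{10}
$$

Thus $X_j$ is the demand met by tight nodes and $Y_j$ is the demand met by pools. The value of the frame is $Z^{LP}=\max_{v\in V}\sum_\omega p^\omega F^\omega(v)$. It is the optimum of a linear program of polynomial size.

**Lemma 3** *A frame can be drawn at random in polynomial time, without looking at the scenarios, so that $Z^{LP}\ge(1-9\epsilon)Z^{OPT}$ with probability at least $(m+n)^{-O(1)}$.*

**Proof:** Draw parts (a)–(c) uniformly from the list of all possibilities. Then label the subservices independently. If its size has roles, a subservice becomes a candidate for each of them with probability $\epsilon/R$. In all other cases it is ordinary.

We first identify a good choice of (a)–(c). Take the plan of Lemma 2. By N3 its loose nodes lie in a range of bands as in (b). In each band of the range, empty the $\lfloor\epsilon m_g\rfloor$ lightest nodes, and group the remaining loose nodes into pools by profile. Pad each pool with emptied nodes up to a multiple of $M_g$. This needs at most $\Pi(M_g-1)\le\lfloor\epsilon m_g\rfloor$ nodes, and the emptied nodes left over count as tight. Then empty the $\lfloor\epsilon N_\tau\rfloor$ lightest nodes of every pool. These operations lose at most $2\epsilon Z^{OPT}$.

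By (4), the contents of a pool node fit on any node of its band. We may therefore move the pools to the smallest nodes of the band. The contents of the tight nodes move, in order of capacity, to the largest nodes, so each goes to a node at least as large as before.

Call $j$ *major* if it has more than $\gamma N_\tau$ copies in some pool $\tau$ at which it is large. One pool makes at most $\delta^{-3}/\gamma=\delta^{-8}$ subservices major, so each size has at most $R$ major subservices. Give them distinct roles. The quota of such a role at $\tau$ is the number of large copies of its subservice in $\tau$, rounded up to a multiple of $\gamma N_\tau/R$. Unused roles get quota zero.

With probability at least $(m+n)^{-O(1)}$ we draw exactly these parts (a)–(c), and each of the $O(\log(m+n))$ major subservices becomes a candidate for its own role. Condition on this event. The non-major subservices that become candidates have expected total weight at most $\epsilon Z^{OPT}$. So with probability at least $1/2$ they weigh at most $2\epsilon Z^{OPT}$. Delete them from the pools.

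What remains is a solution of the linear program. Each ordinary or major subservice gives probability one to the option containing its copy numbers, and each tight node gives probability one to its contents. Let $z$ be the copy numbers, $y$ the flows summed over each pool, and $x$ the flows of the tight nodes.

Constraint (7) holds because a pool has at most $N_\tau-\lfloor\epsilon N_\tau\rfloor$ non-empty nodes, and rounding the $R$ quotas added at most $\gamma N_\tau$. Constraint (9) follows from N2. The other constraints follow from the profiles and the feasibility of the plan. □

## 5 Rounding the relaxation

In this section we turn any $v\in V$ into a random placement. The procedure uses neither the scenarios nor the second-stage variables.

### 5.1 The rounding procedure

Copies are spread over a pool by the dependent rounding of Gandhi et al. [11]. Property (iii) below is the convexity argument of Calinescu et al. [3]. We include the short proof.

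**Lemma 4** *Let the subservices be partitioned into classes, and let integers $0\le\hat z_j\le N$ be given. In polynomial time one can draw sets $S_1,\dots,S_N$ such that*

*(i) each $j$ lies in exactly $\hat z_j$ of the sets;*

*(ii) each set has at most $\lceil\sum_{j\in A}\hat z_j/N\rceil$ members of each class $A$;*

*(iii) $\mathbb E f(S_i)\ge \mathbb E f(S^*)$ for every $i$ and every submodular function $f$, where $S^*$ contains each $j$ independently with probability $\hat z_j/N$.*

**Proof:** Form a bipartite graph that joins each $j\in A$ to the pairs $(i,A)$, and give these edges the value $\hat z_j/N$. While fractional edges exist, take a simple cycle of them or, if there is none, a maximal path. Add $\xi$ and $-\xi$ alternately along it. Here $\xi$ has mean zero, and takes one of the two extreme values that keep all edges in $[0,1]$. At least one edge becomes integral.

Fractional degrees change only at the ends of a path. An end has just one fractional edge. So it is not a subservice, whose degree is an integer, and its degree does not pass the next integer. This proves (i) and (ii).

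A step stays within one class. It therefore changes at most two of the edges belonging to a given $i$, and if two, then by opposite amounts. The multilinear extension of $f$ is linear in each coordinate, and convex when one coordinate rises and another falls at the same rate. Its expected value never decreases, which proves (iii). □

The rounding has three steps.

1. Every tight node $i$ draws the set $S$ with probability $\lambda_{iS}$ and installs it. Every agent draws each of its options $o$ with probability $\lambda_o$. With the remaining probability, a node or agent draws nothing. All these draws are independent.

2. If $o$ is drawn, subservice $j=j(o)$ asks for $\hat z_{j\tau}=\lfloor z_{o\tau}/\lambda_o\rfloor$ copies in each pool $\tau$. All other subservices ask for none. Pool $\tau$ *overflows* if the requested small copies have total size above $(B_\tau+\delta\sigma_\tau)N_\tau$, or if more than $u_{\tau h}N_\tau$ large copies of some size $h$ are requested.

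3. A pool that overflows is left empty. In every other pool the copies are spread by Lemma 4. Unpinned subservices are classed by size, and each pinned subservice forms its own class.

**Lemma 5** *The result is a placement. In a pool $\tau$ that does not overflow, every node satisfies $s_i-r(S_i)\ge c_\tau+\sum_{j\in S_i}\theta_j$. Conditional on the draw of any one agent, a given pool overflows with probability at most $\epsilon$.*

**Proof:** Tight nodes are feasible by construction. Fix a pool and omit the index $\tau$. If there is no overflow, Lemma 4(ii) gives each node at most $u_h$ large copies of size $h$. Its small copies have total size at most

$$
B+\delta\sigma+\sum_{h\le\delta^3\sigma}h\ \le\ B+\delta\sigma+\delta^2(1+\delta)\sigma\ \le\ B+2\delta\sigma .
$$

Pinned subservices fit in the capacity outside $\sigma$. So by (4), at least $c+3\delta\sigma$ remains free. By (1), the reserves total at most $\delta\sigma$ for the unpinned subservices and at most $k\delta\epsilon\sigma=\delta\sigma$ for the pinned ones. This proves the first two claims.

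For the last claim we use Chebyshev's inequality. A sum of independent variables in $[0,w]$ with mean $\mu$ has variance at most $w\mu$.

An agent requests small copies of total size at most $\delta^3\sigma N$. By (6), the mean of the total is at most $BN\le\sigma N$. For overflow, the agents other than the given one must exceed their mean by at least $(\delta-\delta^3)\sigma N\ge\delta\sigma N/2$. This has probability at most $4\delta$.

Large copies of size $h$ are requested only if $u_h\ge1$. Roles stay within their quotas. An ordinary agent requests at most $\gamma N$ copies, and by (7) the mean of the ordinary requests is at most $2u_hN$. Overflow needs at least $u_hN+1$ requests. By (7), the ordinary agents other than the given one must then exceed their mean by at least

$$
u_h\lfloor\epsilon N\rfloor+1-2\gamma N\ \ge\ \epsilon N/2 .
$$

This has probability at most $8\gamma u_h/\epsilon^2$. Summing over $h$ and adding the small case gives at most $4\delta+8\delta^2/\epsilon^2\le\epsilon$. □

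### 5.2 Worst case bounds

Suppose tight nodes meet part of the demand for a subservice. Then its flow into the pools must be scaled down, which seems to add a second loss. But smaller flows also collide less often. The next lemma shows that this gain is large enough. Define

$$
\phi(b)=\begin{cases}(2-3/e)\,b & 0\le b\le 1/2,\\ 1-(2-b)/e & 1/2\le b\le1.\end{cases}
$$

Then $\phi(1)=1-1/e$, and

$$
\phi(b)\ge1-\frac1{eb}\qquad\text{for }0<b\le1. \tag{11}
$$

For $b\ge1/2$ this is the inequality $2-b\le1/b$. For $b\le1/2$ it follows from $(2-3/e)b+1/(eb)\ge2\sqrt{(2-3/e)/e}>1$.

**Lemma 6** *Let $(\beta_a,U_a)$ be finitely many independent random points of $[0,1]^2$ with $\sum_a\mathbb E U_a\le1$. Then*

$$
\mathbb E\min\Big\{1,\sum_a\beta_aU_a\Big\}\ \ge\ \sum_a\mathbb E\big[\phi(\beta_a)U_a\big].
$$

**Proof:** Given the points, round each $U_a$ to $\{0,1\}$ and each $\beta_a$ to a neighbouring point of $\{0,\frac12,1\}$, independently and preserving means. By Jensen's inequality the left side does not increase. The right side is unchanged, since $\phi$ is linear between those points.

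We may thus assume that $W_a=\beta_aU_a$ takes values in $\{0,\frac12,1\}$. Put $\mu=\sum_a\Pr(W_a>0)\le1$, and write $\sum_a\Pr(W_a=\frac12)=\kappa\mu$ with $0\le\kappa\le1$. The right side equals $\mu\,(1-1/e-\kappa/(2e))$.

Now replace each $W_a$ in turn by a sum of independent copies of itself, their number being Poisson with mean one. The left side is a concave function of the number of copies, so again it does not increase. The total is now a sum of a Poisson number of positive terms, with mean number $\mu$. Each term is $\frac12$ with probability $\kappa$ and 1 otherwise. The left side has become

$$
g(\mu)=1-e^{-\mu}(1+\kappa\mu/2).
$$

We have $g(0)=0$ and $g''(\mu)=-e^{-\mu}(1-\kappa+\kappa\mu/2)\le0$. Hence $g(\mu)\ge\mu g(1)$, which is the right side. □

**Proposition 2** *For every frame, every $v\in V$ and every scenario $\omega$, the placement $\mathcal S$ obtained by rounding $v$ satisfies*

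$$
\mathbb E\,Q^\omega(\mathcal S)\ \ge\ (1-1/e-3\epsilon)\,F^\omega(v).
$$

**Proof:** Let $x,y$ attain $F=F^\omega(v)$, and ignore subservices with $d_j=0$. If tight node $i$ draws $S\ni j$, put $\hat x_{ij}=x_{iSj}/\lambda_{iS}$. If an option $o$ with $j(o)=j$ is drawn, put $\hat y_{j\tau}=(1-\epsilon)y_{o\tau}/\lambda_o$. In all other cases these variables are zero.

By (9), each tight node can carry all its $\hat x_{ij}$ at once. The number $z_{o\tau}/\lambda_o$ is an integer or is at least $k$, so rounding it down loses at most a fraction $\epsilon$. Hence (8) gives

$$
\hat y_{j\tau}\le c_\tau\hat z_{j\tau},\qquad \sum_\tau\hat y_{j\tau}\le d_j .
$$

Also $\mathbb E\sum_i\hat x_{ij}=X_j$ and $\mathbb E\sum_\tau\hat y_{j\tau}=Y_j'$, where $Y_j'=(1-\epsilon)Y_j$.

For the moment, imagine that copies are spread in the overflowing pools too, and that all pool nodes have the free capacity stated in Lemma 5. We construct flows in which $j$ sends at most $\hat y_{j\tau}$ into pool $\tau$, and at most $(1+\epsilon)d_j$ in total. Call $j$ *low* if $d_j\le\theta_j$, and *high* otherwise.

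*Low subservices.* In the pools these use only their own reserves, which suffice to carry $\hat y_{j\tau}$. So we can meet

$$
\min\Big\{d_j,\ \sum_\tau\hat y_{j\tau}+\sum_i\hat x_{ij}\Big\}
$$

of the demand. The variable $\sum_\tau\hat y_{j\tau}$ and the variables $\hat x_{ij}$ are independent, and each is at most $d_j$. By (10) their means sum to at most $d_j$. Lemma 6 with all $\beta_a=1$ shows that the expected demand met is at least $(1-1/e)(X_j+Y_j')$.

*High subservices on tight nodes.* Here (9) gives $\hat x_{ij}\le\epsilon^2d_j$, so $\sum_i\hat x_{ij}$ has variance at most $\epsilon^2d_jX_j$. Let the tight nodes meet $\min\{\sum_i\hat x_{ij},\,X_j+\epsilon d_j\}$. Since $(w-t)^+\le w^2/(4t)$ for $t>0$, the expectation of this amount is at least $(1-\epsilon/4)X_j$.

*High subservices in the pools.* Put $b_j=1-X_j/d_j$. Offer the amount $b_j\hat y_{j\tau}/\hat z_{j\tau}$ to each copy of $j$ in pool $\tau$. The offers of $j$ total at most $d_j-X_j$, so its total flow is at most $(1+\epsilon)d_j$. Each node accepts offers in a fixed order of non-increasing $q_j$, until it has used the capacity $c_\tau$.

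Fix a node $i$ of pool $\tau$, and an initial segment $J$ of the high subservices in this order. The node accepts from $J$ the amount

$$
\min\Big\{c_\tau,\ \sum_{j\in S_i\cap J}b_j\hat y_{j\tau}/\hat z_{j\tau}\Big\}.
$$

Given the draws of the agents, this is a submodular function of $S_i$. By Lemma 4(iii), we obtain a lower bound on its expectation by replacing $S_i$ with $S^*$.

If agent $a$ draws an option whose subservice $j$ lies in $S^*\cap J$, put $\beta_a=b_j$ and $U_a=\hat y_{j\tau}/(c_\tau\hat z_{j\tau})$. Otherwise put $\beta_a=U_a=0$. Over the joint choice of the draws and $S^*$, these points are independent. By (10),

$$
\sum_a\mathbb E U_a=\sum_{j\in J}\frac{\mathbb E\hat y_{j\tau}}{c_\tau N_\tau}\le1 .
$$

By Lemma 6, the expected amount accepted from $J$ is at least $\sum_{j\in J}\phi(b_j)\,\mathbb E\hat y_{j\tau}/N_\tau$.

The profit of the node from high subservices is a non-negative combination of the amounts accepted from the initial segments. Summing over all pool nodes, the expected profit from high subservices is therefore at least $\sum_{j\text{ high}}q_j\phi(b_j)Y_j'$.

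*Combining the two parts.* By (10) we have $Y_j'\le b_jd_j$. If $b_j>0$, then

$$
\frac{Y_j'}{b_j}=Y_j'+(1-b_j)\frac{Y_j'}{b_j}\le Y_j'+X_j ,
$$

and (11) gives

$$
X_j+\phi(b_j)Y_j'\ \ge\ X_j+Y_j'-\frac{Y_j'}{e\,b_j}\ \ge\ (1-1/e)(X_j+Y_j').
$$

If $b_j=0$ then $Y_j'=0$, and the same bound is trivial. The expected profit from all subservices together is thus at least

$$
(1-1/e)(1-\epsilon)F-\epsilon F/4\ \ge\ (1-1/e-\epsilon)F.
$$

It remains to make the flows feasible. Cancel all flow into overflowing pools. The bound $\hat y_{j\tau}$ depends on the draw of one agent only, so by Lemma 5 the expected loss is at most $\epsilon\sum_jq_jY_j'\le\epsilon F$. Finally divide all flows by $1+\epsilon$. They are now feasible for $\mathcal S$, with expected profit at least $(1-1/e-3\epsilon)F$. □

**Theorem 1** *For every fixed $\eta>0$ there is a randomized polynomial time algorithm for the stochastic service provision problem with explicitly listed scenarios and any number of nodes, which always returns a placement $\mathcal S$ and satisfies*

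$$
\mathbb E\,Z(\mathcal S)\ \ge\ (1-1/e-\eta)\,Z^{OPT}.
$$

*Unless NP $\subseteq$ BPP, the constant $1-1/e$ cannot be increased.*

**Proof:** Take $k\ge\max\{10,13/\eta\}$. Draw $(m+n)^{O(1)}$ frames independently, as in Lemma 3. With probability at least $1-\epsilon$, one of them has $Z^{LP}\ge(1-9\epsilon)Z^{OPT}$. Solve all their linear programs, and round an optimal solution of the one with the largest value. By Proposition 2 the expected ratio is at least

$$
(1-\epsilon)(1-9\epsilon)(1-1/e-3\epsilon)\ \ge\ 1-1/e-13\epsilon .
$$

The last statement is Proposition 1. □

## 6 On-line demand

Neither the frames nor the rounding depend on the scenarios, so the method also applies when no distribution is known. Consider $T$ periods. An adversary fixes arbitrary scenarios $\omega_1,\dots,\omega_T$ in advance. In period $t$ the provider chooses a placement $\mathcal S_t$, then learns $\omega_t$ and earns $Q^{\omega_t}(\mathcal S_t)$. Changing the placement between periods is free. We assume that profits are scaled so that no placement earns more than 1 in any period.

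We learn a point of the relaxation and round it in every period. This scheme has been used for submodular objectives, for example in [17].

**Theorem 2** *In this model, for every fixed $\eta>0$, there is a randomized algorithm, with running time polynomial in $T$ and the size of the data, such that*

$$
\mathbb E\sum_{t=1}^TQ^{\omega_t}(\mathcal S_t)\ \ge\ (1-1/e-\eta)\max_{\mathcal S}\sum_{t=1}^TQ^{\omega_t}(\mathcal S)\ -\ (m+n)^{O(1)}\sqrt T .
$$

**Proof:** Draw $K=(m+n)^{O(1)}$ frames at the start. Apply Lemma 3 to the uniform distribution on $\omega_1,\dots,\omega_T$. With probability at least $1-\epsilon$, some frame satisfies

$$
\max_{v\in V}\sum_tF^{\omega_t}(v)\ \ge\ (1-9\epsilon)\max_{\mathcal S}\sum_tQ^{\omega_t}(\mathcal S).
$$

Consider any one frame. The point $v$ enters (8)–(10) linearly and only in the right hand sides. So $F^{\omega_t}$ is concave, and an optimal dual solution gives a supergradient. Proposition 2 implies that $0\le F^{\omega_t}\le4$ on $V$.

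Let $D=(m+n)^{O(1)}$ be the dimension of $V$. In polynomial time we can choose coordinates on its affine hull in which $V$ contains the unit ball about the origin and has diameter $O(D^{3/2})$ [12, Section 4.6]. Every point of $(1-\epsilon)V$ is the centre of a ball of radius $\epsilon$ inside $V$, so supergradients there have norm at most $4/\epsilon$. By concavity, $F^{\omega_t}((1-\epsilon)v)\ge(1-\epsilon)F^{\omega_t}(v)$.

On a convex set of diameter $A$, with supergradients of norm at most $G$, projected gradient ascent comes within $O(AG\sqrt T)$ of the total value of the best fixed point [19]. Run it on $(1-\epsilon)V$ for every frame. To control bit lengths, round each point to inverse polynomial precision before projecting it, which does not affect this bound.

In each period select a frame by the Hedge algorithm [10], the reward of a frame being the value of $F^{\omega_t}$ at its current point. For bounded rewards, Hedge comes within $O(\sqrt{T\log K})$ of the best frame in expectation. Round the current point of the selected frame to obtain $\mathcal S_t$. By Proposition 2, the claim holds with the factor $(1-\epsilon)^2(1-9\epsilon)(1-1/e-3\epsilon)$. It suffices to take $k\ge\max\{10,14/\eta\}$. □

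Theorem 2 also covers a distribution that can only be sampled, again with profits at most 1. Run the algorithm on $T$ independent samples and return the placement of a uniformly random period. Since $\mathcal S_t$ is independent of $\omega_t$, its expected value is at least $(1-1/e-\eta)Z^{OPT}-(m+n)^{O(1)}/\sqrt T$.

## 7 Concluding remarks

Unless NP $\subseteq$ BPP, the approximation threshold of two-stage service provision with listed scenarios is $1-1/e$, for one node and for any number of nodes. The degree of the polynomial in our running time grows very quickly with $1/\eta$, so the algorithm is not a practical one. We leave open whether the degree can be made independent of $\eta$, and whether randomization can be avoided.

The proof relies on nodes of similar capacity being interchangeable. It does not cover installation requirements that depend on the node, or nodes that fail in some scenarios. It also uses the fact that installation and processing draw on the same resource. The example of Section 2.3 suggests that, when nodes are not interchangeable, both losses may be unavoidable and the threshold may be lower.
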